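# AN ELEMENTARY PROOF OF CONSISTENCY OF THE AUBIN PROPERTY OF SAA SOLUTION MAPPINGS FOR A STOCHASTIC COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Zhang and Xia considered a parametric stochastic complementarity problem with smooth data, integrably bounded near a reference solution. Under multiplier conditions, they proved that its solution mapping has the Aubin property there. They also proved that, almost surely for large i.i.d. samples, the sample average approximation (SAA) solution mapping has this property around SAA solutions converging to the reference one. We give a short proof of their theorem by one minimization and the strong law of large numbers, using no theorem of variational analysis. The proof dispenses with their qualification condition on the SAA problems and gives one nonrandom Lipschitz constant for all large samples.

## 1. Introduction

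Consider the parametric stochastic complementarity problem

$$\Psi(x,y)\ge 0,\quad y\ge 0,\quad \Psi(x,y)^Ty=0,\qquad \Psi(x,y)=\mathbb E[F(x,y,\xi)]. \tag{1}$$

Here $F:\Re^n\times\Re^m\times\Re^k\to\Re^m$, the random vector $\xi$ takes values in $\Xi\subset\Re^k$, and the expectation is assumed to exist and be finite everywhere. Given a sample $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) of (1) is

$$\widehat F_N(x,y)\ge 0,\quad y\ge 0,\quad \widehat F_N(x,y)^Ty=0,\qquad \widehat F_N(x,y)=\frac1N\sum_{j=1}^N F(x,y,\xi^j). \tag{2}$$

We write $S(x)$ and $S_N(x)$ for the solution sets of (1) and (2).

Li, Zhang and Xia [8, Theorem 8] gave conditions under which $S$ and, for large $N$, $S_N$ have the Aubin property. They first estimate the coderivatives of these mappings, using a formula for limiting normals to the complementarity set [10] and a chain rule [12, Theorem 6.14]. They then prove a convergence statement in terms of cosmic deviation [14], and finish with the Mordukhovich criterion [9], [12, Theorem 9.40]. A compactness argument can replace cosmic deviation, but that leaves the other three results in place. Another route is Robinson's strong regularity [11], whose use for SAA is developed in [5], [13]. It needs a passage from the multiplier conditions to strong regularity, as in Dontchev and Rockafellar [2], followed by an implicit function theorem for generalized equations.

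Our aim is a proof that needs none of these results. Given a solution $y'$ at one parameter, we find a solution at a nearby parameter by minimizing a residual plus a small multiple of the distance to $y'$. At the minimizer, the residual vector itself has the sign pattern that appears in the hypotheses, and this forces it to vanish. The same computation treats the true and the sampled problems.

The ingredients are classical. Adding a multiple of the distance is the finite-dimensional form of Ekeland's principle [3], and is a standard way to obtain error bounds; see Ioffe [6, Lemma 7.1]. Kanzow and Schwartz [7] used slack variables and a penalty to derive the same sign pattern in optimality conditions by elementary means. Estimates that are uniform over perturbations of general constraint systems are obtained through generalized differentiation by Gfrerer and Mordukhovich [4]. Lemma 3 below is the local step in the usual proof of the uniform law of large numbers [13, Chapter 7]. The contribution of this paper is the resulting direct proof, which invokes no result from these works.

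Section 2 fixes notation. Section 3 proves two lemmas and the theorem, and ends with a comparison of hypotheses.

## 2. Preliminaries

We use $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, $B_\delta(\cdot)$ for closed balls of radius $\delta$, and $\mathcal J,\mathcal J_x,\mathcal J_y$ for full and partial Jacobians. Vector inequalities are componentwise. For $f:\Re^n\times\Re^m\to\Re^m$, put

$$S_f(x)=\{y: f(x,y)\ge0,\ y\ge0,\ f(x,y)^Ty=0\},$$

so that $S=S_\Psi$ and $S_N=S_{\widehat F_N}$.

**Definition 1** ([1]). A mapping $T:\Re^n\rightrightarrows\Re^m$ has the *Aubin property* with constant $\gamma$ around a point $(x^\circ,y^\circ)$ of its graph if there are neighborhoods $V$ of $x^\circ$ and $U$ of $y^\circ$ with the following property: for all $x,x'\in V$ and $y'\in T(x')\cap U$, some $y\in T(x)$ satisfies $\|y-y'\|\le\gamma\|x-x'\|$.

Fix a reference point $\bar z=(\bar x,\bar y)$, and let $W_\delta=B_\delta(\bar x)\times B_\delta(\bar y)$. When $\bar y\in S(\bar x)$, the sets

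$$L=\{i:\bar y_i>0=\Psi_i(\bar z)\},\quad I_+=\{i:\bar y_i=0<\Psi_i(\bar z)\},\quad I_0=\{i:\bar y_i=0=\Psi_i(\bar z)\}$$

partition $\{1,\dots,m\}$. The sign pattern used in [8] defines the closed cone

$$Q=\big\{(u,v)\in\Re^m\times\Re^m:\ u_L=0,\ v_{I_+}=0,\ \text{and for each } i\in I_0,\ u_iv_i=0\ \text{ or }\ u_i\le0\le v_i\big\}.$$

## 3. Main Results

We work under the four assumptions of [8], where $C\subset\Re^m$ is an open set containing $\bar y$ (see Remark 5).

**Assumption 1** For some integrable $\kappa(\xi)$, we have $\|F(x,y,\xi)\|\le\kappa(\xi)$ on $\Re^n\times C\times\Xi$.

**Assumption 2** For almost every $\xi$, $F(\cdot,\cdot,\xi)$ is continuously differentiable.

**Assumption 3** For some integrable $g(\xi)$, both $\|\mathcal J_xF(x,y,\xi)\|$ and $\|\mathcal J_yF(x,y,\xi)\|$ are at most $g(\xi)$ on $\Re^n\times C\times\Xi$.

**Assumption 4** The vectors $\xi^1,\xi^2,\dots$ are independent copies of $\xi$.

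The first lemma is deterministic.

**Lemma 2.** *Let $\bar y\in S(\bar x)$, let $c,\ell,\delta>0$, and let $M$ be an $m\times m$ matrix with*

$$\|u-M^Tv\|\ge 2c\,\|(u,v)\|\quad\text{for all }(u,v)\in Q. \tag{3}$$

*Suppose that $f$ is continuously differentiable near $W_\delta$ and that, for all $(x,y)\in W_\delta$,*

$$y_L>0,\qquad f_{I_+}(x,y)>0,\qquad \|\mathcal J_xf(x,y)\|\le\ell,\qquad \|\mathcal J_yf(x,y)-M\|<c. \tag{4}$$

*Then $S_f$ has the Aubin property with constant $\ell/c$ around every point of its graph in the interior of $W_\delta$.*

*Proof.* Let

$$K=\{(a,b)\in\Re^m\times\Re^m:\ b_L=0,\ a_{I_+}=0,\ \min(a_i,b_i)=0\text{ for } i\in I_0\}.$$

For $(x,y)\in W_\delta$, the first two inequalities in (4) show that $y\in S_f(x)$ if and only if $(y,f(x,y))\in K$.

Given an interior point of $W_\delta$, choose a neighborhood $V\times U\subset W_\delta$ of it so small that

$$\|y'-\bar y\|+(\ell/c)\|x-x'\|<\delta\quad\text{for all }x,x'\in V,\ y'\in U. \tag{5}$$

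Fix $x,x'\in V$ and $y'\in S_f(x')\cap U$. Let $(y,a,b)$ minimize

$$\varphi(y,a,b)=\big\|\big(y-a,\ b-f(x,y)\big)\big\|+c\,\|y-y'\|$$

over $B_\delta(\bar y)\times K$. A minimizer exists because $\varphi$ is continuous and has bounded sublevel sets on this closed set. Comparison with the feasible point $(y',y',f(x',y'))$ gives

$$c\,\|y-y'\|\le\|f(x',y')-f(x,y')\|\le\ell\,\|x-x'\|.$$

This is the required estimate, and by (5) it places $y$ in the interior of $B_\delta(\bar y)$. It remains to show that the residual $(u,v)=(y-a,\ b-f(x,y))$ vanishes, for then $(y,f(x,y))\in K$ and $y\in S_f(x)$.

*Step 1: vary $(a,b)$.* Each pair $(a_i,b_i)$ minimizes $u_i^2+v_i^2$ subject to its own constraint in $K$.

- If $i\in L$, or if $i\in I_0$ and $a_i>0$, then $a_i$ can move in both directions, so $u_i=0$.
- If $i\in I_+$, or if $i\in I_0$ and $b_i>0$, then $b_i$ can move in both directions, so $v_i=0$.
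- If $i\in I_0$ and $a_i=b_i=0$, then either one can be increased, so $u_i\le0\le v_i$.

Hence $(u,v)\in Q$.

*Step 2: vary $y$.* Suppose $(u,v)\ne0$. Then the first term of $\varphi$ is differentiable in $y$ at the minimizer, with gradient

$$p=\frac{u-\mathcal J_yf(x,y)^Tv}{\|(u,v)\|}.$$

By (3) and (4), $\|p\|\ge 2c-\|\mathcal J_yf(x,y)-M\|>c$. Moving $y$ a small distance $t>0$ in the direction $-p$ is feasible, and the resulting increment of $\varphi$ is at most $-t\|p\|+ct+o(t)<0$. This contradicts minimality. $\square$

The second lemma provides (4) for both $\Psi$ and $\widehat F_N$.

**Lemma 3.** *Under Assumptions 1–4, $\Psi$ is continuously differentiable on $\Re^n\times C$. Given $\varepsilon>0$, for every sufficiently small $\delta>0$ the inequalities*

$$\|f(z)-\Psi(\bar z)\|<\varepsilon,\qquad\|\mathcal Jf(z)-\mathcal J\Psi(\bar z)\|<\varepsilon\qquad\text{for all }z\in W_\delta \tag{6}$$

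*hold for $f=\Psi$ and, with probability one (w.p.1), for $f=\widehat F_N$ with all large $N$.*

*Proof.* By the mean value inequality and dominated convergence, $\mathcal J\Psi=\mathbb E[\mathcal JF]$ exists and is continuous on $\Re^n\times C$. Let $\Phi$ be the block matrix $[F,\ \mathcal JF]$. For $B_\delta(\bar y)\subset C$, put

$$r_\delta(\xi)=\sup_{z\in W_\delta}\|\Phi(z,\xi)-\Phi(\bar z,\xi)\|.$$

This is measurable, since a countable dense set of $z$ suffices. Almost surely, $r_\delta\le2\kappa+4g$ and $r_\delta\to0$ as $\delta\to0$. Thus $\mathbb E[r_\delta]<\varepsilon$ for small $\delta$, which proves (6) for $\Psi$. Moreover, for all $z\in W_\delta$,

$$\Big\|\frac1N\sum_{j=1}^N\Phi(z,\xi^j)-\mathbb E[\Phi(\bar z,\xi)]\Big\|\le\frac1N\sum_{j=1}^N r_\delta(\xi^j)+\Big\|\frac1N\sum_{j=1}^N\Phi(\bar z,\xi^j)-\mathbb E[\Phi(\bar z,\xi)]\Big\|.$$

The right side does not depend on $z$, and it tends w.p.1 to $\mathbb E[r_\delta]<\varepsilon$ by the strong law of large numbers. $\square$

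We can now prove the theorem of Li, Zhang and Xia.

**Theorem 4.** *Let Assumptions 1–4 hold, let $\bar z=(\bar x,\bar y)\in\Re^n\times C$, and suppose that w.p.1 $\bar y_N\in S_N(\bar x)$ and $\bar y_N\to\bar y$. Assume that every $(u,v)\in Q$ with $u=\mathcal J_y\Psi(\bar z)^Tv$ satisfies the following two conditions:*

(a) *if $\mathcal J_x\Psi(\bar z)^Tv=0$, then $(u,v)=0$;*

(b) *$\mathcal J_x\Psi(\bar z)^Tv=0$.*

*Then $S$ has the Aubin property around $(\bar x,\bar y)$, and w.p.1 $S_N$ has the Aubin property around $(\bar x,\bar y_N)$ for all large $N$. One nonrandom constant serves for all these mappings.*

*Proof.* Lemma 3 with $\varepsilon=1,\frac12,\frac13,\dots$ gives $\widehat F_N(\bar x,\bar y_N)\to\Psi(\bar z)$ w.p.1. Passing to the limit in (2), we get $\bar y\in S(\bar x)$.

Put $M=\mathcal J_y\Psi(\bar z)$. By (a) and (b), $\|u-M^Tv\|$ is positive on the compact set of unit vectors of $Q$. Hence (3) holds for some $c>0$, which we take smaller than $\Psi_i(\bar z)$ for all $i\in I_+$.

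Apply Lemma 3 with $\varepsilon=c$, taking $\delta$ smaller than $\bar y_i$ for all $i\in L$. Then (6) implies (4) with $\ell=\|\mathcal J_x\Psi(\bar z)\|+c$. So Lemma 2 applies to $\Psi$ and, w.p.1, to $\widehat F_N$ for all large $N$. The interior of $W_\delta$ contains $\bar z$ and, w.p.1, contains $(\bar x,\bar y_N)$ for all large $N$. Both assertions follow, with the constant $\ell/c$. $\square$

**Remark 5.** Conditions (a) and (b) are exactly conditions (6) and (11) of [8], with the vector $v_{L\cup I_0}$ used there extended by zeros. Theorem 8 of [8] also assumes a qualification condition on the SAA problems, numbered (4) there, which we have not needed. The inclusion $\bar y\in C$ is tacit in [8], where it is needed to differentiate under the expectation and to pass to the limit at $\bar y$.

The following example is not part of the proof. It shows that the statement would be false without this inclusion, even if all $\bar y_N$ lie in $C$.

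**Example 1.** Let $\xi=(\eta,\nu)$, where $\eta$ is uniform on $[-\frac12,\frac12]$ and $\mathrm P(\nu=j)=2^{-j}$ for $j\ge1$. Take $\bar x=0$ and $\bar y=(1,1)$, write $t=y-\bar y$, and set

$$F(x,y,\xi)=\big(t_1-\eta,\ \ t_2-t_1^2-\sin x-\min(t_2,0)^2\cos(13^\nu\pi x)\big).$$

Assumptions 1–3 hold on $C=(0,2)\times(1,2)$, which omits $\bar y$. If $\eta_N$ is the mean of an i.i.d. sample of $\eta$, then w.p.1 the points $\bar y_N=\bar y+(\eta_N,\eta_N^2)$ lie in $S_N(0)\cap C$ and converge to $\bar y$. All these solutions are positive, and the corresponding $y$-Jacobians exist and are nonsingular. So all the multiplier conditions of [8] hold.

For small $x<0$, the only solution of (1) near $\bar y$ has $t_1=0$, $t_2<0$ and

$$\frac{t_2-\sin x}{t_2^2}=\sum_{j\ge1}2^{-j}\cos(13^j\pi x).$$

The right side is Weierstrass's nowhere differentiable function, which is Lipschitz on no interval. Hence $t_2$ is not a Lipschitz function of $x$, and $S$ lacks the Aubin property around $(0,\bar y)$.
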